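# The accuracy of the approximate path algorithm for the Fused Lasso Signal Approximator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The path algorithm for the Fused Lasso Signal Approximator has an approximate version, which never splits a set of fused variables with $K$ or more members. We determine how large $K$ has to be on a grid with $N$ nodes, for Gaussian noise and a bounded range of penalties. For piecewise smooth images, the path of a given coefficient is wrong with probability at most $Ce^{-cK}$, whatever the size of the image. This rate is sharp, and $K$ of order $\log N$ is necessary and sufficient for an exact result. In three or more dimensions, most coefficients can be wrong for every $K\le(1-\varepsilon)N$, and even $K=(1-\varepsilon)N$ leaves a mean squared error bounded away from zero.

## 1 Introduction

A common way to denoise a signal on a graph is to penalize the differences between neighboring coefficients. With an $L_1$ penalty this gives the Fused Lasso Signal Approximator (FLSA, see Tibshirani et al. (2005)), whose solution $\hat\beta(\lambda)$ on a graph $(V,E)$ minimizes

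$$\frac12\sum_{v\in V}(y_v-\beta_v)^2+\lambda\sum_{uv\in E}|\beta_u-\beta_v|. \tag{1}$$

We omit the additional penalty on $\sum_v|\beta_v|$, since it only soft-thresholds the solution (see Friedman et al. (2007)).

Hoefling (2010) computes the path $\lambda\mapsto\hat\beta(\lambda)$ by fusing and splitting sets of coefficients. Detecting a split requires a maximum flow, which is expensive for large sets. He therefore also proposes an approximate algorithm that stops checking a set once it has $K$ members, and reports small errors for moderate $K$ on simulated images. We ask whether one value of $K$ gives a prescribed accuracy on grids of all sizes. This is not obvious. A set that cannot split absorbs every neighbor whose value it meets, so a few early mistakes might spread over the whole grid.

The answer depends on the dimension. For images the mistakes stay local, and their frequency decays exponentially in $K$. For volumes, such as those in tomography, no fixed $K$ is enough.

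Later work on the FLSA path treats exact algorithms and their complexity (see Tibshirani and Taylor (2011) or Bento et al. (2018)), and Zhang (2026) bounds the elementwise statistical error of the exact solution on images. We know of no earlier error bound for the approximate algorithm.

The closest results come from statistical physics. The sets $\{\hat\beta>t\}$ solve minimum cut problems (see Chambolle and Darbon (2009)), and for noisy data they are ground states of the random field Ising model. In two dimensions, boundary effects in this model decay exponentially (see Ding and Xia (2021) and Aizenman et al. (2020)). Ding et al. (2024) study its avalanches. In our language, they show for pure noise and one fixed $\lambda$ that the largest fused set of the exact solution has size $O(\log N)$ in two dimensions, and size close to $N$ in higher dimensions if $\lambda$ is large.

We build on these results, but they leave both halves of our question open. For fixed $K$, a positive fraction of an image lies in sets that cannot split, and the computed path depends on its entire history. In higher dimensions, a large set does no harm unless the exact path splits it later.

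Section 2 describes the approximate path. Section 3 treats two dimensions and Section 4 higher dimensions. Section 5 discusses the results, and the longer proofs are in the Supplement.

## 2 The approximate algorithm

Throughout, $V=\{1,\dots,n\}^d$ is the nearest-neighbor grid, possibly periodic, and $N=n^d$. Distances are in the maximum norm unless stated otherwise. The data $y_v\sim N(\theta_v,1)$ are independent and $\lambda$ ranges over a fixed interval $[0,\Lambda]$. Thus $\Lambda$ is measured in standard deviations of the noise, and Hoefling's simulations have $\Lambda=2.5$.

We write $y(F)=\sum_{v\in F}y_v$, and $e(B,B')$ for the number of edges between $B$ and $B'$. "With high probability" refers to $n\to\infty$.

### 2.1 Fused sets and frozen sets

**Definition 1.** The *fused sets* of a vector are the connected components of its level sets. For $K\ge2$, the approximate path starts at $\beta^K(0)=y$. Any of its fused sets with at least $K$ nodes becomes *frozen*, and $\beta^K(\lambda)$ minimizes (1) among the vectors that are constant on each set frozen so far. A node $v$ is *wrong* if $\beta^K_v(\lambda)\ne\hat\beta_v(\lambda)$ for some $\lambda\le\Lambda$.

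This is the path that Hoefling's approximate algorithm follows, with ties resolved in favor of fusing. Each freezing adds constraints that the current minimizer already satisfies, and there are fewer than $N$ freezings. Hence the path is well defined and continuous. For $K>N$ it is the exact path.

Let $Z(\lambda)$ be the union of the frozen sets. It increases with $\lambda$ and equals the union of the fused sets of $\beta^K(\lambda)$ with at least $K$ nodes.

Shifting a whole fused set $F$ respects the constraints, so its value is

$$\beta^K_F(\lambda)=\frac{y(F)+\lambda f(F)}{|F|}. \tag{2}$$

Here $f(F)$ is the number of edges from $F$ to higher nodes minus the number to lower nodes. As $|f(F)|\le2d|F|$ and only finitely many such affine functions occur, continuity gives

$$|\beta^K_v(\lambda)-\beta^K_v(\lambda')|\le2d|\lambda-\lambda'|. \tag{3}$$

### 2.2 Subgradient equations

A *flow* assigns values $s_{vu}=-s_{uv}\in[-1,1]$ to the edges, and $(\operatorname{div}s)_v=\sum_{u\sim v}s_{vu}$. A vector $\beta$ satisfies the subgradient equations on $W\subseteq V$ if

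$$\beta_v=y_v-\lambda(\operatorname{div}s)_v\quad\text{for } v\in W \tag{4}$$

for a flow with $s_{vu}=1$ whenever $\beta_v>\beta_u$. The exact solution satisfies them on $V$. The approximate solution satisfies them on $V\setminus Z(\lambda)$, where its coordinates are unconstrained.

We will repeatedly compare two vectors $x=y-\lambda\operatorname{div}s$ and $x'=y-\lambda\operatorname{div}s'$ on a set $W$. If every edge from $v\in W$ to $u\notin W$ has $s_{vu}=1$ or $s'_{vu}=-1$, then

$$\sum_{v\in W}(x_v-x'_v)=\lambda\sum_{v\in W,\ u\notin W,\ u\sim v}(s'_{vu}-s_{vu})\le0. \tag{5}$$

## 3 Two-dimensional Fused Lasso Signal Approximator

In this section $d=2$, and the grid may be periodic or not. We allow signals that vary slowly apart from jumps of any height along curves.

**Definition 2.** A node $v$ is *steep* if $|\theta_u-\theta_v|>\kappa$ for some neighbor $u$. The signal is *$(A,\kappa)$-regular* if every square of side $r\le1/\kappa$ contains at most $Ar$ steep nodes.

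An image made of a bounded number of constant rectangles is regular for a fixed $A$ and every $\kappa$. Our plan is to find barriers that depend only on the local data and that a frozen set cannot cross in a short interval of $\lambda$.

### 3.1 Sets above and below a level

**Definition 3.** A set $S$ is *above $t$ at $\lambda$* if every nonempty $B\subseteq S$ satisfies

$$\sum_{v\in B}(y_v-t)>\lambda\big(e(B,V\setminus S)-e(B,S\setminus B)\big). \tag{6}$$

It is *below $t$* if the same holds with $t-y_v$ in place of $y_v-t$.

These conditions involve only the data on $S$. A single node is above $t$ if $y_v>t+4\lambda$. Also,

$$S\text{ above }t\text{ at }\lambda\ \text{ and }\ t'+4|\lambda-\lambda'|\le t\quad\Longrightarrow\quad S\text{ above }t'\text{ at }\lambda'. \tag{7}$$

The symmetric statements hold for sets below a level.

**Proposition 1.** *Let $\beta$ satisfy the subgradient equations on $S$. If $S$ is above $t$, then $\beta>t$ on $S$. If $S$ is below $t$, then $\beta<t$ on $S$.*

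To see this, let $B=\{v\in S:\beta_v\le t\}$. The flow equals $-1$ on all edges from $B$ to $S\setminus B$. Summing (4) over $B$ therefore gives

$$\sum_{B}(y_v-t)\le\sum_B(y_v-\beta_v)\le\lambda\big(e(B,V\setminus S)-e(B,S\setminus B)\big),$$

so $B$ is empty. The second statement is symmetric.

The random field Ising model supplies many such sets. With coupling $\lambda$ and field $y-t$, the plus set of a ground state minimizes

$$H(S)=\lambda e(S,V\setminus S)-\sum_{v\in S}(y_v-t).$$

We use the zero-temperature case of Theorem 1.1 of Aizenman et al. (2020). Let $\theta$ be constant on $\mathbb Z^2$, and consider the ground states in an $\ell_1$ ball of radius $\rho$ with all boundary spins plus and with all boundary spins minus. They disagree at the center with probability at most $C_1e^{-c_1\rho}$, where $C_1\ge1$ and $c_1>0$ depend only on $\lambda$.

Ground states are almost surely unique, and (6) says that $H(S\setminus B)>H(S)$. So the plus set under the minus boundary is above $t$, and the minus set under the plus boundary is below $t$. Therefore, for all $t$,

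$$P\big(\text{the center lies in no subset of the $\ell_1$ ball of radius }\rho-1\text{ that is above or below }t\big)\le C_1e^{-c_1\rho}. \tag{8}$$

### 3.2 Good blocks

For $R\le n$, cut each axis into intervals with lengths in $[R,2R)$, and call their products *$R$-blocks*. Two blocks are one *step* apart if they touch at a side or a corner. For an $R$-block $Q$, let $Q^*$ be the set of nodes within distance $R$ of it. This set has at most $16R^2$ nodes and meets only blocks within one step of $Q$.

**Definition 4.** Fix $(\lambda,t,\delta)$. A node is *decided within $U$* if it belongs to a set $S\subseteq U$ that is above $t+\delta$ or below $t-\delta$ at $\lambda$. A block $Q$ is *sealed* if every path that starts in $Q$ and leaves $Q^*$ contains a node decided within $Q^*$. Given $\delta$, the block is *good* if it is sealed for all $\lambda\in[0,\Lambda]$ and all $t\in\mathbb R$, and *bad* otherwise.

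**Proposition 2.** *For all $A$ and $\Lambda$ there are $\kappa,\delta>0$ such that the probability that an $R$-block is bad tends to zero as $R\to\infty$. The convergence is uniform over $n\ge R$, blocks and $(A,\kappa)$-regular signals.*

The proof is in Section S.1.

### 3.3 Accuracy of the algorithm

It is essential that $\delta$ does not depend on $R$. By (3), a frozen set then advances by at most one good block while $\lambda$ increases by $\delta/4$. So it stays within a fixed number of steps of the bad blocks, which we can make as rare as we like. This leads to our first main result.

**Theorem 1.** *Let $d=2$. For all $A$ and $\Lambda$ there are $\kappa,c,C>0$ such that, for all $n$, all $K\ge2$, every $(A,\kappa)$-regular signal and every node $v$,*

$$P(v\text{ is wrong})\le Ce^{-cK}.$$

By (3), no error exceeds $8\Lambda$, so

$$E\sup_{\lambda\le\Lambda}\frac1N\|\beta^K(\lambda)-\hat\beta(\lambda)\|_2^2\le64\Lambda^2Ce^{-cK}.$$

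A mean squared error of $\eta$ thus requires maximum flows only on sets of size $O(\log(1/\eta))$. For $K\ge(2/c)\log N$, no node is wrong with probability at least $1-C/N$. Both statements are sharp up to constants.

**Theorem 2.** *Let $d=2$ and $\theta=0$. For every $\Lambda>0$ there is a $C'$ such that, for $2\le K\le n-2$,*

$$E\,\frac1N\|\beta^K(\Lambda)-\hat\beta(\Lambda)\|_2^2\ge e^{-C'K},\qquad P(\text{no node is wrong})\le\exp(-Ne^{-C'K}).$$

The proofs are in Sections S.2 and S.3. The second one also gives, for each such $K$, deterministic data with mean squared error at least $\Lambda^2/60$. So no version of Theorem 1 holds for arbitrary data.

## 4 Three or more dimensions

Now let $d\ge3$, let the grid be periodic, and take the simplest signal, $\theta=0$.

### 4.1 Large sets of fused variables

We use Theorem 1.2(2) of Ding et al. (2024). It states that for every $\varepsilon>0$ and every sufficiently large fixed $\lambda$, with high probability there is a $t$ at which at least $(1-\varepsilon)N$ spins of the ground state flip simultaneously.

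By (4), $H(S)\ge-\sum_S(\hat\beta_v-t)$, with equality for $S=\{\hat\beta>t\}$. This set is therefore the unique ground state unless $t$ is a value of $\hat\beta$. Hence the spins that flip together form a level set of $\hat\beta(\lambda)$.

For fixed $\lambda$, two expressions of the form (2), with different sets $F$ and any integers $f(F)$, differ by a nondegenerate Gaussian variable. So, almost surely,

$$\text{fused sets of }\hat\beta(\lambda)\text{ or of any }\beta^K(\lambda)\text{ that have the same value are equal.} \tag{9}$$

In particular, level sets are connected. Thus for some $\lambda^*=\lambda^*(d,\varepsilon)$, with high probability $\hat\beta(\lambda^*)$ has a fused set with at least $(1-\varepsilon)N$ nodes.

### 4.2 Splitting of large sets

Hoefling motivates the approximation by observing that a large set usually loses only a few nodes in a split. We show that the losses add up to a fixed fraction of the set. Because the first freezing happens at a random $\lambda$, we need this for all $\lambda$ simultaneously.

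**Proposition 3.** *For every $\lambda^*>0$ there is a $\Lambda_0>\lambda^*$ such that, for each $\Lambda\ge\Lambda_0$, there is a $c>0$ for which the following holds with high probability. For every $\lambda\le\lambda^*$, every fused set $F$ of $\hat\beta(\lambda)$ with $|F|\ge(\log N)^2$ contains at least $c|F|$ nodes with $\hat\beta_v(\Lambda)\ge1$ and at least $c|F|$ nodes with $\hat\beta_v(\Lambda)\le-1$.*

The proof, in Section S.4, finds many nodes of $F$ that have very high values at all neighbors but one. These neighbors eventually pull such a node out of $F$.

### 4.3 Accuracy of the algorithm

**Theorem 3.** *Let $d\ge3$, let the grid be periodic, and let $\theta=0$ and $0<\varepsilon<1$. For every sufficiently large fixed $\Lambda$ there is a $c>0$ such that, with high probability, the following hold for all $2\le K\le(1-\varepsilon)N$:*

1. *At least $(1-\varepsilon)N$ nodes are wrong.*
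2. *If $K\ge(\log N)^2$, then $\|\beta^K(\Lambda)-\hat\beta(\Lambda)\|_2^2\ge cK$.*

The proof is in Section S.5. Taking $\varepsilon=1/2$ and $n=\lceil(2K)^{1/d}\rceil$, the mean squared error is at least $c/2^{d+1}$ with probability tending to one as $K\to\infty$. For pure noise and large $\Lambda$, the worst expected mean squared error over all grid sizes is therefore $e^{-\Theta(K)}$ when $d=2$, and stays bounded away from zero when $d\ge3$.

## 5 Conclusion

On noisy images, ignoring the splits of large sets is justified: the threshold $K$ can be chosen from the desired accuracy, without regard to the size of the image. This does not carry over to volumes, where a threshold proportional to the number of nodes can still leave an error of constant order.

The results have two main limitations. The constants depend on $\Lambda$ and are not explicit, so they do not give a numerical value for $K$ or cover penalties that grow with $n$. For $d\ge3$ and $K=o(N)$, we have shown that most coefficients are wrong, but we have not determined the size of their errors.

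## Supplement

In a graph of maximum degree $\Delta$, at most $(e\Delta)^k$ connected sets of size $k$ contain a given node. We use the following consequence. Suppose each block is marked with probability at most $p$, and the marks of blocks pairwise more than $\ell$ steps apart are independent. Then there is a $p_0(\ell)>0$ such that, for $p\le p_0(\ell)$,

$$P(\text{a given block lies in a connected family of at least }k\text{ marked blocks})\le\big(8e\,p^{1/(2\ell+1)^2}\big)^k\le e^{-k}. \tag{10}$$

### S.1 Proof of Proposition 2

The first step rests on the principle that a one-dimensional defect cannot transmit influence far, which is familiar from Martinelli et al. (1994). The second is a standard block argument, as in Ding et al. (2024).

**Step 1: one penalty and one level.** Fix $\lambda$ and $t$. Let $r$ be large, $L=\lfloor\sqrt r\rfloor$, $\delta=r^{-3}$ and $\kappa\le r^{-3}$. We show that an $r$-block $Q$ is sealed with probability tending to one as $r\to\infty$, uniformly in $t$ and the signal.

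Let $D$ consist of the steep nodes and the nodes on the border of the grid. Set $\rho(v)=\min\{L,\operatorname{dist}(v,D)\}$. We claim that

$$P(v\text{ is not decided within its }L\text{-neighborhood})\le C_1e^{-c_1\rho(v)}+4r^{-2}. \tag{11}$$

This is trivial if $\rho(v)=0$. For $\lambda=0$ it holds with $C_1=c_1=1$ by considering the set $\{v\}$.

Otherwise, the $\ell_1$ ball of radius $\rho(v)-1$ around $v$ has at most $4L^2$ nodes, all of degree four, and $|\theta-\theta_v|\le L\kappa$ on it. On this ball, the laws of $y-\delta$ and $y+\delta$ are each within total variation distance $L(\delta+L\kappa)\le2r^{-2}$ of independent $N(\theta_v,1)$ variables. The events that $v$ lies in a subset above $t+\delta$ and in a subset below $t-\delta$ are disjoint, by Proposition 1 applied to $\hat\beta$. Adding their probabilities and using (8) gives (11).

For $1\le j\le r-L$, let the *ring* $\Gamma_j$ consist of the nodes at distance $j$ from $Q$. Each ring has at most $16r$ nodes, and every path from $Q$ that leaves $Q^*$ meets every ring. Give each node of a ring the weight

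$$e^{-c_1\rho(v)/2}\le e^{-c_1L/2}+\sum_{u\in D\cap Q^*}e^{-c_1\operatorname{dist}(u,v)/2}.$$

By regularity, $|D\cap Q^*|\le(4A+16)r$. So the total weight is at most $Mr$, where $M$ depends only on $A$ and $\lambda$. At least $r/4$ rings therefore have weight at most $2M$. Among them we select at least $r/(8L+4)$ whose indices differ by more than $2L$. Their $L$-neighborhoods are disjoint subsets of $Q^*$.

Let $\Gamma$ be a selected ring, and let $X$ be the set of nodes decided within its $L$-neighborhood. Choose $\rho_0$ with $2MC_1e^{-c_1\rho_0/2}\le1/4$. The deterministic set $T=\{v\in\Gamma:\rho(v)\le\rho_0\}$ has at most $k_0=2Me^{c_1\rho_0/2}$ nodes. By (11),

$$P(\Gamma\setminus T\not\subseteq X)\le\frac14+\frac{64}{r}\le\frac12.$$

To handle $T$, resample each $y_v$ with $v\in T$ independently with probability $1/2$. The new data $y'$ have the same law as $y$. Let $q=P(|N(0,1)|>4\lambda+1)$. Given $y$, with probability at least $(q/2)^{k_0}$ exactly the nodes of $T\setminus X$ are resampled and each receives a value with $|y'_v-t|>4\lambda+1$.

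In that case each resampled node is decided on its own. The nodes of $X$ stay decided, because a set that decides a node lies entirely in $X$, where the data are unchanged. Hence all of $\Gamma$ is decided with probability at least $\frac12(q/2)^{k_0}$. The selected rings are independent, so

$$P(Q\text{ is not sealed})\le\Big(1-\tfrac12(q/2)^{k_0}\Big)^{r/(8L+4)}\to0.$$

Fix $r=r(\lambda)$ so that this is at most $p_0(2)$, and put $\delta(\lambda)=r(\lambda)^{-3}$.

**Step 2: larger blocks with the same margin.** Let $R\ge6r$, and suppose that an $R$-block $Q$ is not sealed at $(\lambda,t,\delta(\lambda))$. Then some path from $Q$ leaves $Q^*$ without meeting a node decided within $Q^*$. Follow it until it reaches distance $\lfloor R/2\rfloor$ from $Q$.

This part of the path meets a connected family of at least $R/(4r)$ $r$-blocks. Their $r$-neighborhoods lie in $Q^*$, so none of them is sealed. Since $r$-blocks more than two steps apart have disjoint neighborhoods, (10) gives

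$$P(Q\text{ is not sealed})\le4R^2e^{-R/(4r)}. \tag{12}$$

**Step 3: all penalties and levels.** By compactness, $[0,\Lambda]$ is covered by finitely many intervals $|\lambda-\lambda_i|<\delta_i/12$, where $\lambda_i\in[0,\Lambda]$ and $\delta_i=\delta(\lambda_i)$. Put $\kappa=\min_i\delta_i$ and $\delta=\kappa/3$. By (7), $Q$ is good if it is sealed at $(\lambda_i,t,\delta_i)$ for all $i$ and all $t\in(\delta_i/3)\mathbb Z$.

A failure at level $t$ requires $|y_v-t|\le4\Lambda+1$ for some $v\in Q$. Taking the geometric mean of the resulting bound and (12), its probability is at most

$$2Re^{-R/(8r(\lambda_i))}\sum_{v\in Q}P(|y_v-t|\le4\Lambda+1)^{1/2}.$$

For each $v$, the sum of the square roots over $t\in(\delta_i/3)\mathbb Z$ is bounded independently of $\theta_v$. So $Q$ is bad with probability $O(R^3e^{-cR})$ for some $c>0$. ∎

### S.2 Proof of Theorem 1

Take $\kappa$ and $\delta$ from Proposition 2. Let $m=\lceil4\Lambda/\delta\rceil$ and $\lambda_j=j\Lambda/m$. Mark every $R$-block within $m+1$ steps of a bad block. Marks of blocks pairwise more than $2m+4$ steps apart are independent. Fix $R$ so large that each block is marked with probability at most $p_0(2m+4)$.

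By enlarging $C$, we may assume $K>16R^2$. We may also assume $n\ge R$, as otherwise nothing freezes.

**The frozen sets.** We show by induction that every block meeting $Z(\lambda_j)$ is within $j$ steps of a bad block. Almost surely $Z(0)$ is empty.

Let $Q$ be good with $Q^*\cap Z(\lambda_j)=\emptyset$. Let $F$ be a fused set of $\beta^K(\lambda_{j+1})$ that meets $Q$, and let $t$ be its value. By (3), $|\beta^K_v(\lambda_j)-t|\le\delta$ on $F$. The vector $\beta^K(\lambda_j)$ satisfies the subgradient equations on $Q^*$. So by Proposition 1, no node of $F$ is decided within $Q^*$ at $(\lambda_j,t,\delta)$.

Since $F$ is connected and $Q$ is sealed, $F\subseteq Q^*$ and hence $|F|<K$. Thus $Q$ does not meet $Z(\lambda_{j+1})$. A block meeting $Z(\lambda_{j+1})$ is therefore bad or within one step of a block meeting $Z(\lambda_j)$, which completes the induction.

In particular, an unmarked block $Q$ is good and has $Q^*\cap Z(\Lambda)=\emptyset$.

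**The wrong nodes.** Suppose $\beta^K_v(\lambda)>t>\hat\beta_v(\lambda)$. The opposite inequality is handled by exchanging the two vectors. Let $W$ be the component of $v$ in $\{\beta^K(\lambda)>t\ge\hat\beta(\lambda)\}$.

Along every edge leaving $W$, either $\beta^K$ strictly decreases or $\hat\beta$ strictly increases. If $W$ missed $Z(\lambda)$, then (5) would give $\sum_W(\beta^K-\hat\beta)\le0$, which is false. So $W$ meets a frozen set $F$.

If $W$ met an unmarked block $Q$, it would have to leave $Q^*$ to reach $F$. It would then contain a node decided within $Q^*$ at $(\lambda,t,\delta)$. Both vectors satisfy the subgradient equations on $Q^*$, so at this node both exceed $t$ or both are less than $t$. This contradicts the definition of $W$.

Thus $W\cup F$ is connected, contains $v$, has at least $K$ nodes and meets only marked blocks. By (10), such a set exists with probability at most $e^{-K/(4R^2)}$. ∎

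### S.3 Proof of Theorem 2

In a $3\times(K+2)$ rectangle, let $v_1,\dots,v_K$ be the inner nodes of the middle row. Call the first $k=\lfloor K/2\rfloor$ the left part of this segment and the others the right part. Let $f_i$ be the number of neighbors of $v_i$ outside the segment, taken with a plus sign on the left and a minus sign on the right. Put $z_i=y_{v_i}+\Lambda f_i/4$.

Consider the event that

- the outside neighbors of the left part have $y>9\Lambda$, and those of the right part have $y<-9\Lambda$;
- $|z_1+\dots+z_i|\le\Lambda/8$ for all $i$.

The second condition describes a set of volume $(\Lambda/4)^K$ on which $|y_{v_i}|\le\Lambda$. So the event has probability at least $e^{-C_2K}$, with $C_2$ depending only on $\Lambda$.

On this event, (3) shows that on neither path does an outside neighbor meet the segment for $\lambda\le\Lambda$. On the segment, the exact path therefore solves the one-dimensional FLSA with data $y_{v_i}+\lambda f_i$. So does the approximate path until the whole segment is fused.

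At $\lambda=\Lambda/4$ these data are $z$. The partial sums of $z_i-\bar z$ are at most $\lambda$ in absolute value, so the constant $\bar z$ solves (4). Hence the segment is frozen by then.

At $\lambda=\Lambda$, the exact solution summed over the left part is at least

$$-\frac\Lambda8+\frac{3\Lambda}4(2k+1)-\Lambda\ge k\Lambda.$$

Summed over the right part it is at most

$$\frac\Lambda4-\frac{3\Lambda}4\big(2(K-k)+1\big)+\Lambda\le-(K-k)\Lambda.$$

As $\beta^K(\Lambda)$ is constant on the segment, its squared error there is at least $k\Lambda^2$.

The grid contains at least $N/(12(K+2))$ disjoint such rectangles, and their events are independent. Both bounds follow. Placing the configuration in every rectangle gives data with mean squared error at least $k\Lambda^2/(12(K+2))\ge\Lambda^2/60$. ∎

### S.4 Proof of Proposition 3

Steps 1 and 2 follow the idea of the pattern theorem of Kesten (1963): a configuration that can be inserted locally at bounded cost must occur with positive density. We take $N$ large throughout.

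**Preliminaries.** There are at most $N(2de)^k$ connected sets of size $k$. For each of them, $|y(F)|>M_0k$ has probability at most $2e^{-kM_0^2/2}$. The probability that all its data lie within $4d\lambda_*$ of each other is at most $(8d\lambda_*)^{k-1}$.

Choose $M_0$ large and $\lambda_*\in(0,\lambda^*)$ small. By (2), (3) and a union bound, with high probability every fused set in the proposition has $\lambda\ge\lambda_*$ and a value $\mu$ with $|\mu|\le M:=M_0+2d\lambda^*$.

A *pattern* is a vector $\omega\in\{-1,0,1\}^V$ whose zero set $F(\omega)$ is nonempty. A flow is *admissible* for $\omega$ if $s_{vu}=1$ whenever $\omega_v>\omega_u$. Then

$$\omega=\operatorname{sign}(\hat\beta(\lambda)-\mu)\iff\omega=\operatorname{sign}(y-\lambda\operatorname{div}s-\mu)\text{ for some admissible }s. \tag{13}$$

The forward direction is (4). For the converse, let $x=y-\lambda\operatorname{div}s$ and $\hat\omega=\operatorname{sign}(\hat\beta-\mu)$. For $\gamma=\pm\frac12$, we have $\hat\beta>x$ on $W=\{\hat\omega>\gamma>\omega\}$, while (5) gives $\sum_W(\hat\beta-x)\le0$. So $W$ is empty and $\hat\omega\le\omega$. Exchanging the roles of the two vectors gives equality.

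Let $w_\lambda(\omega)$ be the probability that $\omega=\operatorname{sign}(\hat\beta(\lambda)-\mu)$ for some $|\mu|\le M+1$. Since $\hat\beta(\lambda)$ takes at most $N$ values,

$$\sum_\omega w_\lambda(\omega)\le N. \tag{14}$$

A *trap* is a node of $F(\omega)$ with exactly $2d-1$ neighbors at which $\omega=1$.

**Step 1: inserting a trap.** Let $v\in F=F(\omega)$, and let $Q$ be the cube of side 5 centered at $v$. Define $\omega'$ to be $1$ at $2d-1$ prescribed neighbors of $v$, $0$ on the rest of $Q$, and $\omega$ outside $Q$. Write $F'=F(\omega')$. We claim that there is a $c_3\in(0,1)$, depending only on $d$ and $\lambda^*$, with

$$w_\lambda(\omega')\ge c_3\,w_\lambda(\omega)\qquad\text{for }\lambda\in[\lambda_*,\lambda^*]. \tag{15}$$

Let $Q^+$ be $Q$ together with its grid neighbors, and condition on the data outside $Q^+$. Let $I$ be the set of $\mu\in[-M-1,M+1]$ for which some admissible flow meets the sign conditions in (13) at all nodes outside $Q^+$. It is an interval by convexity. It is the same for $\omega$ and $\omega'$, because the edges involved have no endpoint in $Q$.

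For an admissible flow, $\sum_F\operatorname{div}s$ is determined by $\omega$. So $\omega$ can occur only if $y(F)$ lies in a fixed interval of length $|F||I|$. Since $y_v$ has not been conditioned on, the conditional probability of $\omega$ is at most $|F||I|$.

For $\omega'$, note that $G_0=F'\cap Q^+$ is connected. Given $\mu\in I$, fix a flow as above on the edges not contained in $Q^+$. Inside $Q^+$, use the values forced by $\omega'$, arbitrary values in $[-1,1]$ on a spanning tree of $G_0$, and zero elsewhere.

Put $y=\mu+\lambda\operatorname{div}s$ on $G_0$. On $Q^+\setminus G_0$, take any values with $\omega'_uy_u\in(M',M'+1)$, where $M'=M+1+2d\lambda^*$. By (13), all these data produce $\omega'$.

As the values on the tree vary, the data on $G_0$ fill a parallelepiped in the hyperplane $y(G_0)=|F'|\mu+\text{const}$, where the constant does not depend on $\mu$. The reduced incidence matrix of a tree is unimodular, so omitting one coordinate gives a set of volume $(2\lambda)^{|G_0|-1}$.

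By Fubini's theorem, the data in $[-M'-1,M'+1]^{Q^+}$ that produce $\omega'$ have volume at least $(2\lambda)^{|G_0|-1}|F'||I|$. The Gaussian density is bounded below on this box, and $|F'|\ge|F|/(2d)$. This proves (15).

**Step 2: counting traps.** Let $k\ge(\log N)^2$ and $j=\lceil\alpha k\rceil$, for a small constant $\alpha>0$. Call $\omega$ *$k$-poor* if $|F(\omega)|=k$ and it has fewer than $j$ traps.

In a $k$-poor pattern, fix $k_1=\lceil k/9^d\rceil$ nodes of $F(\omega)$ with disjoint cubes, and insert traps at any $j$ of them. There are at least $(k_1/j)^j$ choices. By (15), each resulting pattern has $w_\lambda(\omega')\ge c_3^jw_\lambda(\omega)$.

Such an $\omega'$ has at most $(7^d+1)j$ traps, and the chosen centers are among them. The centers and the old entries in their cubes determine $\omega$. So each $\omega'$ arises in at most $C_3^j$ ways, where $C_3=2^{7^d+1}3^{5^d}$. By (14), for $\alpha$ small enough,

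$$\sum_{\omega\ k\text{-poor}}w_\lambda(\omega)\le N\Big(\frac{C_3j}{c_3k_1}\Big)^j\le Ne^{-\alpha k}. \tag{16}$$

**Step 3: all penalties at once.** From now on we consider only patterns for which $F=F(\omega)$ is connected. Let $\mathcal E(\omega)$ be the event that, for some $\lambda\in[\lambda_*,\lambda^*]$, some $|\mu|\le M$ and some admissible $s$, the vector $x=y-\lambda\operatorname{div}s-\mu$ vanishes on $F$ and has $\omega_vx_v\ge0$ elsewhere.

Every fused set $F$ whose penalty and value lie in these ranges gives such an event. Indeed, take $\omega=0$ on $F$, $\omega=-1$ where $\hat\beta<\mu$, and $\omega=1$ elsewhere. The flow in (4) is then admissible.

Let $\mathcal L$ be a grid of $O(N^6)$ points in $[\lambda_*,\lambda^*]$ with mesh at most $N^{-6}$. We claim that

$$P(\mathcal E(\omega))\le4\sum_{\lambda'\in\mathcal L}w_{\lambda'}(\omega). \tag{17}$$

Fix $\lambda'\in\mathcal L$, and consider the data for which $\mathcal E(\omega)$ occurs with $|\lambda-\lambda'|\le N^{-6}$. Put $\eta=N^{-4}$ and $f_v=\sum_{u\sim v}\omega_u$. Define

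$$\Phi(y)=(1-\eta)y+\eta g,\qquad g_v=\begin{cases}-\lambda'f_v&\text{if }v\in F,\\(2d\lambda^*+1)\omega_v&\text{otherwise.}\end{cases}$$

Let $\operatorname{div}_F$ use only the edges inside $F$. On $F$ we have $\operatorname{div}s=\operatorname{div}_Fs-f$, and therefore

$$\Phi(y)=(1-\eta)\mu+(1-\eta)\lambda\operatorname{div}_Fs-\lambda'f+\xi,\qquad\xi=(1-\eta)(\lambda'-\lambda)f.$$

Here $|\xi_v|\le2dN^{-6}$. Routing along a spanning tree of $F$, write $\xi=\bar\xi+\operatorname{div}_F\tau$, where $\bar\xi$ is the mean of $\xi$ and $|\tau|\le4dN^{-5}$. Set $\mu'=(1-\eta)\mu+\bar\xi$, so that $|\mu'|\le M+1$.

Let $s'=((1-\eta)\lambda s+\tau)/\lambda'$ inside $F$, and $s'=s$ elsewhere. Inside $F$ we have $|s'|\le1-\eta+O(N^{-5})\le1$, so $s'$ is an admissible flow. The vector $\Phi(y)-\lambda'\operatorname{div}s'-\mu'$ vanishes on $F$. Outside $F$ it equals

$$(1-\eta)x+\eta g+\big((1-\eta)\lambda-\lambda'\big)\operatorname{div}s-\bar\xi,$$

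and its product with $\omega_v$ is at least $\eta-4dN^{-6}>0$. By (13), the data $\Phi(y)$ produce $\omega$ at $\lambda'$.

The affine map $\Phi$ has determinant $(1-\eta)^N\ge1/2$. By convexity, $\|\Phi(y)\|^2\le\|y\|^2+\eta\|g\|^2\le\|y\|^2+1$, so $\Phi$ lowers the Gaussian density by at most a factor of 2. This proves (17).

Together with (14) and (16), we obtain

$$\sum_\omega P(\mathcal E(\omega))=O(N^7),\qquad\sum_{\omega\ k\text{-poor}}P(\mathcal E(\omega))=O(N^7e^{-\alpha k}). \tag{18}$$

**Step 4: the traps split off.** Let $\Lambda\ge\Lambda_0:=M+2d\lambda^*+1$. Call a trap *armed* if its $2d-1$ neighbors with $\omega=1$ all have $y>M+2d\lambda^*+4d\Lambda$.

A pattern with $|F(\omega)|=k$ that is not $k$-poor has at least $\alpha k/5^d$ traps with disjoint neighborhoods. These are armed independently, each with a fixed positive probability. So there are $c,c_4>0$ such that the event $\mathcal B(\omega)$ that fewer than $ck$ of them are armed has probability at most $e^{-c_4k}$.

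The event $\mathcal B(\omega)$ depends only on the data at nodes with $\omega=1$, and it is decreasing in them. The event $\mathcal E(\omega)$ is increasing in the same data. Conditioning on the other data and applying the inequality of Harris (1960) gives

$$P(\mathcal E(\omega)\cap\mathcal B(\omega))\le e^{-c_4k}P(\mathcal E(\omega)).$$

Sum over $\omega$ and $k\ge(\log N)^2$, and use (18). With high probability, every fused set $F$ in the proposition contains at least $c|F|$ armed traps.

Such a trap $v$ has $|y_v|\le M+2d\lambda^*$. By (3), its $2d-1$ high neighbors are strictly above it at $\Lambda$. So (4) gives

$$\hat\beta_v(\Lambda)\ge y_v+(2d-2)\Lambda\ge1.$$

Applying the same argument to $-y$ gives the nodes with $\hat\beta_v(\Lambda)\le-1$. ∎

### S.5 Proof of Theorem 3

Take $\lambda^*$ from Section 4.1, and $\Lambda\ge\Lambda_0$ and $c$ from Proposition 3. With high probability, the conclusion of that proposition holds, $\hat\beta(\lambda^*)$ has a fused set $G$ with $|G|\ge(1-\varepsilon)N$, and (9) holds at both $\lambda^*$ and $\Lambda$. Let $K\le(1-\varepsilon)N$.

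For the first statement, suppose that some $v\in G$ is not wrong. By (9) at $\lambda^*$, the set $G$ is also a fused set of $\beta^K(\lambda^*)$, so it is frozen. The fused set of $v$ in $\beta^K(\Lambda)$ therefore contains $G$. By (9) at $\Lambda$, it is also a fused set of $\hat\beta(\Lambda)$. Then $\hat\beta(\Lambda)$ is constant on $G$, contradicting Proposition 3. So every node of $G$ is wrong.

For the second statement, let $\lambda_0\le\lambda^*$ be the first penalty at which the exact path has a fused set $F$ with $|F|\ge K$. The two paths agree up to $\lambda_0$, so $F$ is frozen and $\beta^K(\Lambda)$ is constant on it. By Proposition 3, this constant differs from $\hat\beta_v(\Lambda)$ by at least 1 at $c|F|\ge cK$ or more nodes. ∎
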